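# Clarkson's Sample Size is Essentially Optimal for Convex Programs and Set-Valued Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling algorithms for Support Vector Machines (SVMs) call an existing solver on a small subset of the data and use the violators to choose the next subset. In dimension $d$, Clarkson's algorithm uses subsets of size about $d^2$, and subsets of linear size have been proposed in its place. We prove that the exponent 2 cannot be lowered. There are hard margin SVMs in $\mathbb R^d$, with set-valued examples, on which every randomized algorithm of this kind with subsets of size $d^{2-\epsilon}$ needs $d^{\Omega(\epsilon^2\sqrt{\log d/\log\log d})}$ solver calls. The bound allows unlimited computation and memory. We also show that subsets of size $d^2\log\log d/\log d$ suffice for a polynomial number of calls.

## 1 Introduction

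Let $H$ be a set of $n$ training examples. Example $e$ consists of a label $y_e\in\{1,-1\}$ and a finite nonempty set $X_e\subset\mathbb R^d$. Singletons give the usual SVM. Larger sets arise when an example is known only up to a polytope, and in knowledge-based and structured SVMs [6, 18]. For $S\subseteq H$ the training problem is

**SVM(S):**
$$\min_w \tfrac12\|w\|^2\quad\text{s.t.}\quad y_e\langle w,\xi\rangle\ge1\quad\text{for all }\xi\in X_e,\ e\in S.$$

We assume that SVM($H$) is feasible. Let $w_S$ be the unique solution of SVM($S$), and let $V(S)$ be its set of *violators*, the examples whose constraints $w_S$ fails. A *basis* of $S$ is a minimal subset with the same solution. Bases have at most $d$ elements, so the combinatorial dimension is at most $d$. This suggests training on a sequence of small subsets.

**Definition 1 (Wrapper).** An *$r$-wrapper* is a randomized algorithm that adaptively submits sets $S\subseteq H$ with $|S|\le r$. Each call returns $V(S)$ and $\|w_S\|$. The wrapper succeeds when it submits a set with no violators. Its computation and memory are unrestricted.

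A wrapper can find a basis of $S$ with $|S|$ further calls, by trying to delete each element. The model therefore includes the violation tests and basis computations of LP-type algorithms [13]. The standard wrapper is due to Clarkson [5], and is shown here in the form of [4].

> **Algorithm 1: Reweighting**
> 1. Give every example weight 1.
> 2. Draw a sample $S$ of size $2d^2$ according to the weights, and call the solver.
> 3. If $V(S)=\emptyset$, stop. Otherwise double the weights on $V(S)$ and go to step 2.

Balcázar, Dai and Watanabe [2] applied this scheme to SVMs. Jethava, Suresh, Bhattacharyya and Hariharan [9] found the quadratic sample too large, even after reducing the dimension estimate. Following Pellegrini [14], they proposed RandSVM-1, whose samples have linear size. They proved that it terminates but did not bound the number of calls. This leaves the question of whether any wrapper with subquadratic samples can finish in polynomially many calls.

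The main contribution of this paper is a negative answer, up to a factor $d^{o(1)}$ in the sample size (Theorem 4). For $r=d^{2-\epsilon}$, every $r$-wrapper needs
$$d^{\,\Omega(\epsilon^2\sqrt{\log d/\log\log d})}$$
calls. This holds although the hard instances are actual convex programs in $\mathbb R^d$, and although each call may contain an eighth of the data set. The second contribution is a wrapper that goes below $d^2$ by an almost logarithmic factor (Theorem 5). Some loss in the lower bound is thus unavoidable.

The lower bound has two limits. The wrapper treats examples as indivisible and does not see coordinates, as in Algorithm 1 and RandSVM-1. Also, the hard sets $X_e$ may be very large, and we make no claim for singleton examples.

Section 2 reviews earlier work. Section 3 develops the randomized tests behind the construction. Section 4 builds the data sets and proves the lower bound. Section 5 presents the algorithm, and Section 6 concludes. Logarithms are to base 2.

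## 2 Past Work

We first recall the facts on which sampling rests, and then discuss known lower bounds.

### 2.1 Random sampling

**Lemma 1.** Every basis has at most $d$ elements. If $S\subseteq U$ and $V(S)$ misses a basis $B$ of $U$, then $w_S=w_U$.

*Proof.* By the KKT conditions, a solution is a nonnegative combination of tight vectors $y_e\xi$. By Carathéodory's theorem $d$ of these suffice. For the second claim, $w_S$ is feasible for $B$, so $\|w_S\|\ge\|w_U\|$. Since $w_U$ is feasible for $S$, uniqueness gives equality. ∎

**Theorem 1** (Clarkson [5]; see [4, Theorem 3.12]). Algorithm 1 succeeds after an expected $O(d\log n)$ calls.

Adler and Shamir [1] extended Clarkson's approach to convex programming. With calls of size $d+1$, subexponential bounds follow from the work of Kalai [10], Matoušek, Sharir and Welzl [13], and Gärtner [7]. When the margin is large and an approximate solution is enough, small coresets exist in any dimension [8]. Here we study exact solutions with no margin assumption.

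### 2.2 Lower bounds

Matoušek [12] proved a superpolynomial lower bound for one particular algorithm on abstract instances. Schurr and Szabó [15] proved an almost quadratic bound for all deterministic algorithms on acyclic unique sink orientations of the $d$-cube.

The closest work is that of Baligács, Disser and Mosis [3], who proved a $d^{\Omega(\log d)}$ bound for all randomized algorithms on these orientations. Our proof shares their general plan: the answers available at one stage have enough violators to conceal the later stages. Their bound is numerically larger than ours, but it concerns single vertex queries. A cube has only $2d$ constraints, so one call of size $2d$ solves their instances.

Their instances are also abstract, and small combinatorial dimension does not in general give a realization by convex sets in small dimension (compare [17]). To our knowledge, no superpolynomial bound against all wrappers was known for convex programs in $\mathbb R^d$, even with $r=d+1$.

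## 3 Randomized Tests

This section constructs monotone tests that read about $\sqrt n$ of $n$ positions. The key requirement is that a set accepted by one test must almost surely be accepted by a fresh test. Plain sampling fails here, since an accepted set may have only $\sqrt n$ elements and a fresh sample barely meets it. We therefore arrange for accepted sets to have a geometric structure that a later test can follow.

Section 3.1 defines this structure and Section 3.2 gives the test. Section 3.3 expresses rejection by linear inequalities. Section 3.4 restores the structure, so that the step can be repeated.

### 3.1 Tracks

Let $Q_h=\{0,1\}^h\times\{0,1\}^h$, with points $(x,y)$. A *square of height $j$* is obtained by fixing the first $h-j$ bits of both $x$ and $y$. The squares form a 4-ary tree with root $Q_h$ and the points as leaves. A *column* of a square of height $j$ consists of its $2^j$ points with a given $x$. Let $N_j(\Gamma)$ be the number of squares of height $j$ that meet $\Gamma$.

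**Definition 2.** A set $\Gamma\subseteq Q_h$ is

- *thin* if every square of height $j$ contains at most $2^j$ of its points;
- *$\lambda$-regular* if it is nonempty and every square of height $j$ that meets it contains at least $2^j/\lambda$ of its points;
- a *track* if $|\Gamma|\ge2^{h-1}$ and, for every $i$, any two of its points that agree in the first $i$ bits of $x$ also agree in the first $i$ bits of $y$.

The points of a track lie in distinct columns, so a track is thin. It also satisfies $N_j\le2^{h-j}$.

**Lemma 2.** If $\Gamma\neq\emptyset$ and $2^jN_j(\Gamma)\le K|\Gamma|$ for all $j$, then $\Gamma$ has a $K(h+1)$-regular subset. In particular, every track has a $2(h+1)$-regular subset.

*Proof.* While some square of height $j$ contains at least one but fewer than $2^j/(K(h+1))$ remaining points, delete those points. Each square is used at most once. The number of deleted points is therefore less than $\sum_j2^jN_j(\Gamma)/(K(h+1))\le|\Gamma|$. ∎

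### 3.2 The detector

Fix a positive integer $\mu$ and put
$$\lambda=2(h+1),\qquad \Lambda=5\lambda\mu(h+1),\qquad \lambda'=\lambda\Lambda(h+1).$$
For each square $v$, let $K_v$ be the union of $\mu$ independent uniformly random columns of $v$. These choices define a *detector*.

Given a thin set $I$, call a square $v$ of height $j$ *active* if $|I\cap v|\ge2^j/\lambda$, and *full* if $|I\cap v|=2^j$. Call it *open* if it is the root or its parent has an active child. Let $F(I)$ be the union of the full squares, and let $K(I)$ be the union of the sets $K_v$ over open squares $v$. Note that $I\subseteq F(I)$.

> **Algorithm 2: Detect($D$), for $D\subseteq Q_h$**
> 1. Set $I=\emptyset$.
> 2. While $K(I)\setminus F(I)$ has an unexamined point, examine the first such point, and add it to $I$ if it lies in $D$.
> 3. Output $I$. Accept if the root is active.

The set $I$ stays thin throughout, and at termination
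$$D\cap K(I)\subseteq F(I).\tag{1}$$

**Lemma 3.** Let $I$ be the output on $D$. Let $e_1,\dots,e_k$ be the points added, in order, when the same detector runs on $D'$. If all of them lie in $F(I)$, then $k\le|I|$. Otherwise the first $e_i\notin F(I)$ lies in $K(I)$, and hence outside $D$.

*Proof.* Let $J\subseteq F(I)$ be thin, and let $v$ be a square with no proper ancestor that is full for $I$. Then $F(I)\cap v$ is a disjoint union of full squares, so
$$|J\cap v|\le|I\cap v|.\tag{2}$$
Taking $v$ to be the root proves the first claim.

For the second, take $J=\{e_1,\dots,e_{i-1}\}$. We have $e_i\in K_u$ for some square $u$ that is open for $J$. If $u$ is the root, we are done. Otherwise its parent has a child $v$ that is active for $J$. This parent contains $e_i\notin F(I)$, so (2) applies to $v$. Hence $v$ is active for $I$, and $u$ is open for $I$. Finally, (1) gives $e_i\notin D$. ∎

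**Theorem 2.** The detector has the following properties.

1. Every superset of an accepted set is accepted, and $\emptyset$ is rejected.
2. For every output $I$ and every square $u$ of height $i$, we have $|K(I)\cap u|\le\Lambda2^i$. In particular, at most $\Lambda2^h$ points are examined.
3. Every accepted set contains a thin $\lambda'$-regular set.
4. A fixed set containing a track is rejected with probability at most $2\cdot4^h\exp(-\mu/\lambda)$.

*Proof.* For part 1, apply Lemma 3 with $D'\subseteq D$. Its second case is impossible, so the output on $D$ is at least as large as the output on $D'$. On $\emptyset$ the output is empty.

For part 2, the squares containing $u$ contribute at most $(h+1)\mu2^i$ points. For each $j<i$, thinness shows that $u$ contains at most $\lambda2^{i-j}$ active squares of height $j$. It therefore contains at most $4\lambda2^{i-j}$ open ones, and each contributes at most $\mu2^j$ points. The total is at most $\Lambda2^i$. At the root, the same count gives
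$$\sum_{v\text{ open}}\mu2^{\operatorname{height}(v)}\le\Lambda2^h.\tag{3}$$

For part 3, let $u$ be a square of height $i$ that meets $I$. The first point added in $u$ came from $K_v$ for some square $v$ that was open at that time. If $v$ had height less than $i$, its parent would lie in $u$ and would already contain a point of $I$. So $v$ has height $j\ge i$. Such a set $K_v$ meets at most $\mu2^{j-i}$ squares of height $i$. By (3) and acceptance,
$$2^iN_i(I)\le\Lambda2^h\le\lambda\Lambda|I|.$$
Now apply Lemma 2 to the thin set $I$.

For part 4, let $\Gamma$ be a $\lambda$-regular subset of the track. In every square $v$ that meets $\Gamma$, at least a $1/\lambda$ fraction of the columns meet $\Gamma$. There are fewer than $2\cdot4^h$ squares. So, except with the stated probability, $K_v$ meets $\Gamma$ for every such $v$.

Assume this, and let $I$ be the output on $\Gamma$. Since $\Gamma$ is thin, $\Gamma\cap F(I)=I$. By (1), every open square that meets $\Gamma$ meets $I$.

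We show by induction on height that if $v$ meets $I$, then $\Gamma\cap v\subseteq I$. This is clear at height 0. At greater height some child of $v$ meets $I$, and by induction and regularity that child is active. All four children are then open. Each child that meets $\Gamma$ therefore meets $I$, and the induction hypothesis applies to it.

The root is open, so $I=\Gamma$ and $\Gamma$ is accepted. Part 1 finishes the proof. ∎

### 3.3 Linear certificates of rejection

Thin sets are the independent sets of a laminar matroid. The next proof uses the usual generic representation of such a matroid, with enlarged capacities.

**Lemma 4.** Fix a detector. There is a map $\varphi$ from accepted sets to $\mathbb R^{(h+1)\Lambda2^h}$ with the following property. For every rejected $D$ there are a set $B\subseteq Q_h\setminus D$ and linear functionals $f_e$, $e\in B$, with sum $f$, such that for every accepted $D'$,
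$$f(\varphi(D'))>0,\qquad f_e(\varphi(D'))\le\frac{f(\varphi(D'))}{2|B|}\quad\text{for all }e\in B\setminus D'.$$

*Proof.* Put $m_j=(j+1)\Lambda2^j$. For each square $v$ of height $j$ we define vectors $z_e^v\in\mathbb R^{m_j}$, $e\in v$. At height 0, take any nonzero vector. At height $j>0$, place the vectors of the four children in a direct sum. Then apply a linear map to $\mathbb R^{m_j}$ that is injective on every subspace of dimension at most $m_j$ spanned by some of these vectors. There are finitely many such subspaces, so a generic map works.

Write $z_e$ for the vectors at the root. If the run on $D'$ adds $e_1,e_2,\dots$, set
$$\varphi(D')=\sum_i\eta^iz_{e_i},$$
where $\eta>0$ is small.

Let $D$ be rejected with output $I$. Put $F=F(I)$ and $B=K(I)\setminus F$. By (1), $B$ misses $D$. We claim that for each square $v$, the vectors $z_e^v$ with $e\in B\cap v$ are linearly independent modulo the span of those with $e\in F\cap v$.

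The claim is clear if $v\subseteq F$ or $v$ has height 0. Otherwise, let $v$ have height $j$. By induction the claim holds in the direct sum. The set $F\cap v$ is a disjoint union of full squares $u$ of heights $i<j$. The vectors of each such $u$ span dimension at most $m_i\le j\Lambda|I\cap u|$. By part 2 of Theorem 2, the vectors of $(F\cup B)\cap v$ therefore span dimension at most $j\Lambda2^j+\Lambda2^j=m_j$. The map at $v$ is injective on this span, which proves the claim.

So we can choose $f_e$ with $f_e(z_e)=1$ and $f_e(z_{e'})=0$ for all other $e'\in B\cup F$. Let $D'$ be accepted. Its output is larger than $I$, so by Lemma 3 there is a first $e_i\notin F$, and $e_i\in B\cap D'$. Thus
$$f_e(\varphi(D'))=\eta^i\big(\mathbf 1[e=e_i]+O(\eta)\big).$$
There are finitely many pairs $(D,D')$, so one sufficiently small $\eta$ gives all the required inequalities. ∎

### 3.4 Straightening

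A detector needs a track, but it guarantees only a regular set. We now turn regular sets back into tracks at a small cost in height. The tables in the proof are dispersers, obtained by the standard counting argument [16].

**Lemma 5.** Let $\kappa=\lceil\log(4h\lambda')\rceil$, and suppose $\kappa\le h$. There are an integer $h'$ with $h\le h'\le h+7\sqrt{h\kappa}$ and a map $\psi:Q_{h'}\to Q_h$ such that the preimage of every thin $\lambda'$-regular set contains a track.

*Proof.* Put $g=\lceil\sqrt{h\kappa}\rceil$, $k=\lceil h/g\rceil$ and $a=g+\kappa$. Divide the $h$ levels of the tree into $k$ consecutive blocks of lengths $g_i\le g$.

For each block we need a table $\gamma_i:\{0,1\}^a\times\{0,1\}^a\to\{1,\dots,4^{g_i}\}$ with the following property: for every set $A$ of $\lceil2^{g_i}/\lambda'\rceil$ values, at most a $1/(2k)$ fraction of the rows avoid $A$. In a uniformly random table, a given larger set of rows avoids a given $A$ with probability at most
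$$\exp\Big(-\frac{2^a}{2k}\cdot\frac{2^a}{\lambda'2^{g_i}}\Big)\le\exp(-2\cdot2^a).$$
There are at most $2^{2^a}$ sets of rows and at most $(4^g)^{2^g}\le2^{2^a}$ sets $A$. By the union bound, a suitable table exists.

Let $h'=(k+1)a$. Then $h\le h'\le(h/g+2)(g+\kappa)\le h+7\sqrt{h\kappa}$. Write a point of $Q_{h'}$ in blocks of $a$ bits as
$$x=(x_1,\dots,x_{k+1}),\qquad y=(y_0,y_1,\dots,y_k).$$
To obtain $\psi(x,y)$, descend from the root of $Q_h$, moving in block $i$ to the descendant numbered $\gamma_i(x_i,y_i)$.

Let $\Gamma$ be thin and $\lambda'$-regular. A square that meets $\Gamma$ at the start of block $i$ has at least $2^{g_i}/\lambda'$ descendants that meet $\Gamma$ at the end of the block. Given $x$, set $y_0=0$. For $i=1,\dots,k$, choose the first $y_i$ that keeps the descent in a square meeting $\Gamma$, and discard $x$ if there is none.

Each block discards at most a $1/(2k)$ fraction of the strings $x$, so at least half survive. The string $y_i$ occupies block $i+1$ of $y$ and depends only on $x_1,\dots,x_i$. The surviving points therefore form a track in $\psi^{-1}(\Gamma)$. ∎

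## 4 Classification

We now build the hard data sets. Section 4.1 defines a hierarchy of tests, and Section 4.2 arranges many copies of them in a long sequence. Section 4.3 realizes this sequence as an SVM. Section 4.4 shows that each call advances by at most one step.

### 4.1 Levels

Let $d$ be large and $r\ge d$. Put $\tau=\log d$ and $\sigma=\log(d^2/r)$. Assume $\sigma\ge C\sqrt{\tau\log\tau}$, where the constant $C$ is fixed below.

Let $h_1$ be the least integer with $4^{h_1}\ge2r$, and take $H=Q_{h_1}$. Then $2r\le n<8r$ and $\tau/2\le h_1\le\tau-\sigma/2+2$.

Set $\mu=\lceil\tau^4\rceil$, and apply Lemma 5 repeatedly to obtain maps $\psi_\ell:Q_{h_{\ell+1}}\to Q_{h_\ell}$. While $h_\ell\le\tau$ we have $\kappa=O(\log\tau)$. Each application then adds at most $C_0\sqrt{\tau\log\tau}$ to the height, for an absolute constant $C_0\ge1$. Put
$$C=8C_0,\qquad L=\Big\lfloor\frac{\sigma}{C\sqrt{\tau\log\tau}}\Big\rfloor,\qquad b=\lfloor2^{\sigma/4}\rfloor.$$
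Then $h_\ell\le\tau-3\sigma/8+2\le\tau$ for all $\ell\le L$. The dimension in Lemma 4 is, at each of these heights, at most an integer $m\le\tau^{O(1)}d\,2^{-3\sigma/8}$. For large $d$,
$$2+Lm+Lbm\le d.\tag{4}$$

Let $\Psi_\ell=\psi_1\circ\dots\circ\psi_{\ell-1}$, with $\Psi_1$ the identity. A *test of level $\ell$* takes $D\subseteq H$ and runs a random detector on $\Psi_\ell^{-1}(D)$. Put $\delta=2^{-\tau^3/3}$.

**Lemma 6.**

1. A test is monotone, rejects $\emptyset$, and asks at most $m$ questions of the form "is $e\in D$?".
2. Fix a set $D$ that has at least $n/2$ elements, or that is accepted by some test of level less than $\ell$. A random test of level $\ell$ rejects $D$ with probability at most $\delta$.
3. Each test $s$ has a map $\varphi_s$ from its accepted sets to $\mathbb R^m$ with the following property. Suppose $s$ rejects $H\setminus S$. Suppose also that one vector $p$ is written, for every $e\in S$, as a nonnegative combination of vectors $\varphi_s(V)$ with $e\notin V$. Then all coefficients in all these combinations are zero.

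*Proof.* Part 1 follows from Theorem 2.

For part 2, a set with at least $n/2$ elements contains half of some row $y=\text{const}$, and this is a track. If instead $D$ is accepted at level $i$, then $\Psi_{i+1}^{-1}(D)$ contains a track, by part 3 of Theorem 2 and Lemma 5. By Lemmas 2 and 5, the preimage of a track again contains a track. So in both cases $\Psi_\ell^{-1}(D)$ contains a track. The failure probability in part 4 of Theorem 2 is at most $\delta$ for large $d$.

For part 3, put $\varphi_s(V)=\varphi(\Psi_\ell^{-1}(V))$, and take $B\subseteq\Psi_\ell^{-1}(S)$ from Lemma 4. For $e\in B$, the combination belonging to $\Psi_\ell(e)$ gives $f_e(p)\le f(p)/(2|B|)$. Summing over $B$ gives $f(p)\le0$. Since $f$ is positive on every $\varphi_s(V)$, all coefficients vanish. ∎

### 4.2 Stages and cells

Take $b$ complete ordered $b$-ary trees, with leaves at level 1 and roots at level $L$. The roots count as siblings. Call the vertices *stages*, and number them $1,\dots,T$ in postorder, so that each stage comes after its descendants. Then $b^L\le T\le2^{\tau^2}$.

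Give every stage an independent test of its level. The *chain* of $t$ consists of $t$ and its ancestors. Stage $t$ is *live* for $D$ if every test in its chain accepts $D$.

For a stage $t$ and a set $D$, consider the following procedure.

1. Run test $t$ on $D$. Let $V$ be the set of questioned elements that lie in $D$.
2. Visit the proper ancestors of $t$ in upward order. If an ancestor accepts the current $V$, skip it. Otherwise run it on $D$, and add to $V$ the questioned elements that lie in $D$.

Record the answers about $D$, writing 0 for "in $D$" and 1 for "not in $D$". Pad with zeros to obtain $\alpha\in\{0,1\}^{Lm}$. For fixed $t$, each question is determined by the earlier answers, and $V$ is the set of elements that received answer 0.

A test that accepts $D$ also accepts the set of elements it found in $D$, because the two runs coincide. Hence if $t$ is live for $D$, it is live for $V$.

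A *cell* is a pair $c=(t,\alpha)$ obtained from some $D$ for which $t$ is live. Write $V_c$ for its set $V$. Add a final cell $c_\infty=(T+1,0)$ with $V_{c_\infty}=\emptyset$, and order the cells lexicographically.

For $S\subseteq H$, let $c(S)$ be the cell obtained from $D=H\setminus S$ at the first stage that is live for $D$. If there is no such stage, let $c(S)=c_\infty$. In both cases $V_{c(S)}\cap S=\emptyset$.

Each cell $c=(t,\alpha)$ receives a point $p_c\in\mathbb R^{Lm+Lbm}$. Its first block is $\alpha$. It has one further block of length $m$ for each pair $(\ell,i)$ with $\ell\le L$ and $i\le b$. This block equals $\varphi_s(V_c)$ if the chain of $t$ contains a stage $s$ of level $\ell$ that is $i$th among its siblings. Otherwise the block is zero. Set $p_{c_\infty}=0$.

The $T$ stages thus share only $Lb$ blocks. The next lemma shows that this sharing does no harm.

**Lemma 7.** Let $S\ne\emptyset$ and $c^*=c(S)$. For each $e\in S$, let $\pi_e$ be a probability distribution on the cells $c\le c^*$ with $e\notin V_c$. If the mean of $p_c$ is the same under all the $\pi_e$, then every $\pi_e$ is concentrated on $c^*$.

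*Proof.* Write $c^*=(t^*,\alpha^*)$. Call a cell *charged* if some $\pi_e$ gives it positive weight.

Call a stage *passed* if it is a child of $t^*$, or an earlier sibling of a stage in the chain of $t^*$. If $t^*=T+1$, the passed stages are the roots. Every stage before $t^*$ lies in the subtree of a passed stage. A passed stage rejects $H\setminus S$, because it is not live although all its proper ancestors accept.

Suppose some charged cell has its stage before $t^*$. Among the passed stages whose subtrees carry charged cells, choose one, $s$, of highest level. Let its level be $\ell$ and its sibling position be $i$. By this choice, if $\ell<L$, then any stage of level $\ell+1$ in the chain of a charged cell lies in the chain of $t^*$. That stage is therefore the parent of $s$. If $\ell=L$, the position $i$ alone identifies $s$.

So the charged cells that use block $(\ell,i)$ are exactly those with $s$ in their chain. Applied to this block of the common mean, part 3 of Lemma 6 shows that they all have weight zero. This is a contradiction.

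Hence all charged cells have stage $t^*$. Suppose one of them differs from $c^*$. Let $j$ be the first position at which any charged string differs from $\alpha^*$. All charged cells ask the same $j$th question as $c^*$, say about $e$. The differing cell precedes $c^*$, so it has 0 in position $j$, while $\alpha_j^*=1$. Thus $e\in S$.

Every cell charged by $\pi_e$ has $e\notin V_c$, and so has 1 in position $j$. The common mean therefore has $j$th coordinate 1. This is impossible if some charged cell has 0 there. ∎

### 4.3 The data set

For $c=(t,\alpha)$ let $\nu(c)=t2^{Lm}+\alpha$, reading $\alpha$ in binary. The function $\nu$ is strictly increasing on cells.

**Theorem 3.** There is a number $Z>1$ such that, for every choice of the tests, some separable data set in $\mathbb R^d$ satisfies
$$V(S)=V_{c(S)},\qquad \|w_S\|^2=1+Z^{2\nu(c(S))}\qquad\text{for all }S\neq\emptyset.$$

*Proof.* There are finitely many choices of tests and sets $S$. It is therefore enough to show that all sufficiently large constants work for each of them.

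Let $q_c=(\zeta_c,p_c)$, where $\zeta_c>0$ is chosen so that $\|q_c\|=Z^{\nu(c)}$. Define the polytopes
$$P_e=\operatorname{conv}\{q_c:e\notin V_c\}.$$
They all contain $q_{c_\infty}$. We first show that $q^*=q_{c(S)}$ is the point of minimum norm in $\bigcap_{e\in S}P_e$.

Consider all tuples $(\pi_e)_{e\in S}$ in which $\pi_e$ is a distribution on the cells with $e\notin V_c$ and the means of $p_c$ agree. These tuples form a polytope that does not depend on $Z$. Let $\omega_-$ and $\omega_+$ be the total weights, summed over $e$, on cells before and after $c(S)$. By Lemma 7, $\omega_+=0$ implies $\omega_-=0$. Checking the finitely many vertices gives a constant $M_0$ such that $\omega_-\le M_0\omega_+$ on the whole polytope.

As $Z$ grows, the directions of all the $q_c$ tend to the first axis. So for large $Z$, the quantity $\langle q_c-q^*,q^*\rangle$ is at least $(Z/2)\|q^*\|^2$ when $c>c(S)$. It is at least $-2\|q^*\|^2$ when $c<c(S)$. Any $q\in\bigcap_{e\in S}P_e$ arises from one of the tuples above. Averaging its $|S|$ representations gives
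$$\langle q-q^*,q^*\rangle\ge\frac{\|q^*\|^2}{|S|}\Big(\frac Z2\,\omega_+-2\omega_-\Big)\ge0$$
once $Z\ge4M_0$. Since $q^*$ lies in the intersection, it is the point of minimum norm.

Next, describe each $P_e$ by finitely many inequalities $\langle g,q\rangle\ge\theta$. Give $e$ the label 1. Let $X_e$ consist of the point $(1,0)$ and the points $(1-M\theta,Mg)$, one for each inequality, where $M$ is large. Then $w=(1,q)$ satisfies example $e$ exactly when $q\in P_e$.

The KKT conditions for $q^*$ give $q^*=\sum_i\beta_ig_i$ with $\beta_i\ge0$, where the sum runs over inequalities of $S$ that are tight at $q^*$. Hence $\sum_i\beta_i\theta_i=\|q^*\|^2$, and
$$(1,q^*)=\sum_i\frac{\beta_i}M\,(1-M\theta_i,Mg_i)+\Big(1+\|q^*\|^2-\sum_i\frac{\beta_i}M\Big)(1,0).$$
For large $M$ this is a nonnegative combination of tight data points. So $w_S=(1,q^*)$, which gives the formula for the norm.

Examples outside $V_{c(S)}$ are satisfied by $w_S$. If $e\in V_{c(S)}$, then $c(S\cup\{e\})\ne c(S)$. Adding $e$ therefore changes the solution, and $e$ is a violator. By (4), the data fit in $\mathbb R^d$. ∎

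Any labels may be used instead, since negating both $y_e$ and $X_e$ leaves the constraint unchanged.

### 4.4 The lower bound

**Theorem 4.** There are constants $c_1,C>0$ such that the following holds for all sufficiently large $d$. Let $r\ge d$ satisfy $\log(d^2/r)\ge C\sqrt{\log d\,\log\log d}$. There is a distribution on separable data sets in $\mathbb R^d$, with fewer than $8r$ examples, on which every $r$-wrapper has probability at most $1/d$ of succeeding within
$$\exp\Big(\frac{c_1\log^2(d^2/r)}{\sqrt{\log d\,\log\log d}}\Big)$$
calls.

*Proof.* Draw the tests at random and take the data set of Theorem 3. For a suitable $c_1$, the displayed number is at most $b^L\le T$. Fix the random bits of the wrapper. We may assume that it never submits $\emptyset$, whose answer is known in advance.

We define an *ideal run*, in which call $i\le T$ is answered using only tests $1,\dots,i$. Let $S_i$ be the submitted set and $D_i=H\setminus S_i$.

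- If test $i$ rejects $D_i$, stop the run.
- Otherwise let $t_i\le i$ be the first stage such that all tests in its chain numbered at most $i$ accept $D_i$. Stage $i$ itself qualifies, since its proper ancestors come later.
- Carry out the procedure of Section 4.2 for $t_i$ and $D_i$, skipping all ancestors numbered above $i$. This gives a string $\alpha_i$ and a set $V_i$. Return $V_i$ and the norm that Theorem 3 assigns to $(t_i,\alpha_i)$.

The set $D_i$ depends only on tests before $i$, and it has at least $n/2$ elements. By part 2 of Lemma 6, test $i$ rejects it with probability at most $\delta$.

The pair $(t_i,V_i)$ depends only on tests up to $i$, and test $t_i$ accepts $V_i$. Each ancestor of $t_i$ numbered above $i$ has a higher level and is independent of these tests. By the same lemma, it rejects $V_i$ with probability at most $\delta$.

With probability at least $1-TL\delta\ge1-1/d$, none of these rejections occurs. Assume this. The ancestors numbered above $i$ accept $V_i$, and hence they accept $D_i$. So $t_i$ is the first live stage for $D_i$. These ancestors come last in the chain, and the true procedure skips them too. Thus $c(S_i)=(t_i,\alpha_i)$, and by induction the ideal run is the true run.

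Each $V_i$ is accepted by a test and is therefore nonempty. None of the first $T$ calls succeeds. ∎

Taking $r=d^{2-\epsilon}$ gives the bound stated in the introduction. The theorem also shows that a wrapper with polynomially many expected calls needs
$$r\ge d^2\big/\exp\big(O(\log^{3/4}d\,(\log\log d)^{1/4})\big).$$

## 5 A Randomized Algorithm

Theorem 4 cannot be extended to all $r=o(d^2)$. To show this, we combine Algorithm 1 with the elimination of candidate bases, in the spirit of the halving algorithm [11].

Let $4d\le r\le d^2$, and put $\rho=d^2/r$, $j=\lfloor r/(2d)\rfloor$ and $p=1/(32\rho)$. The following routine replaces one call of Algorithm 1, on a set $U$ with $|U|\le2d^2$.

> **Algorithm 3: Eliminate($U$)**
> 1. Let $\mathcal B$ be the family of all subsets of $U$ of size at most $d$.
> 2. Draw $B_1,\dots,B_j$ independently and uniformly from $\mathcal B$. Draw $R\subseteq U$ by keeping each element independently with probability $p$.
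> 3. Put $S=R\cup B_1\cup\dots\cup B_j$. If $|S|>r$, go to step 2.
> 4. Call the solver on $S$. If $V(S)\cap U=\emptyset$, return $V(S)$.
> 5. Remove from $\mathcal B$ every set disjoint from $V(S)$, and go to step 2.

**Theorem 5.** For $4d\le r\le d^2$ there is an $r$-wrapper that succeeds after an expected $O\big((32\rho)^{8\rho}\,d^2\log d\,\log n\big)$ calls. In particular, $r=d^2\log\log d/\log d$ suffices for $d^{O(1)}\log n$ calls.

*Proof.* By Lemma 1, a basis of $U$ is never removed from $\mathcal B$, and the returned set equals $V(U)$.

Consider one round, and draw a further independent uniform $B_0\in\mathcal B$. Put $S^+=S\cup B_0$, and choose a basis $B^+$ of $S^+$ by a fixed rule. Let
$$A=(B^+\cap B_0)\setminus(B_1\cup\dots\cup B_j).$$
The $j+1$ sets obtained by letting each $B_i$ play the role of $B_0$ are disjoint subsets of $B^+$, and they have the same distribution. Thus $\mathbb E|A|\le d/(j+1)\le2\rho$. Also $\mathbb E|R|\le r/16$. By Markov's inequality, with probability at least $1/2$ we have both $|A|\le8\rho$ and $|R\setminus B_0|\le r/4$. The second condition implies $|S|\le r$.

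This event, and the sets $S^+$ and $A$, are determined by $B_0,\dots,B_j$ and $R\setminus B_0$. Given these, on the event, $A\subseteq R$ holds with probability at least $p^{8\rho}$. In that case $B^+\subseteq S\subseteq S^+$. So $w_S=w_{S^+}$, and $V(S)$ misses $B_0$.

Regard $\mathcal B$ as empty once the routine has returned. Each round then removes, in expectation, at least a $p^{8\rho}/2$ fraction of $\mathcal B$. Initially $|\mathcal B|\le(2d^2+1)^d$. The probability of still running after $i$ rounds is therefore at most $(2d^2+1)^d(1-p^{8\rho}/2)^i$. So the expected number of rounds is $O(p^{-8\rho}d\log d)$. Theorem 1 completes the proof. ∎

Theorem 5 counts only solver calls. Storing $\mathcal B$ explicitly takes exponential time and space.

## 6 Conclusions

A small combinatorial dimension guarantees that some sample of size $d$ determines the solution. Finding such a sample in polynomially many solver calls requires samples of size $d^{2-o(1)}$, even for convex programs in $\mathbb R^d$. Samples slightly smaller than $d^2$ are enough. A polynomial guarantee for a method with linear samples, such as RandSVM-1 run until no violators remain, cannot follow from the abstract optimization axioms or from convexity alone. It must use something more, such as a margin, the coordinates, or the fact that each example is a single point. It remains open whether the lower bound can be raised to $\exp(d^{\Omega(1)})$.

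## References

1. I. Adler, R. Shamir. A randomized scheme for speeding up algorithms for linear and convex programming problems with high constraints-to-variables ratio. *Math. Programming* 61, 1993.
2. J. Balcázar, Y. Dai, O. Watanabe. A random sampling technique for training support vector machines. *ALT*, 2001.
3. J. Baligács, Y. Disser, N. Mosis. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748, 2026.
4. Y. Brise, B. Gärtner. Clarkson's algorithm for violator spaces. *Comput. Geom.* 44, 2011. Theorem numbering as in arXiv:0906.4706.
5. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.
6. G. Fung, O. Mangasarian, J. Shavlik. Knowledge-based support vector machine classifiers. *NIPS*, 2002.
7. B. Gärtner. A subexponential algorithm for abstract optimization problems. *SIAM J. Comput.* 24, 1995.
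8. B. Gärtner, M. Jaggi. Coresets for polytope distance. *SoCG*, 2009.
9. V. Jethava, K. Suresh, C. Bhattacharyya, R. Hariharan. RandSVM: A randomized algorithm for training support vector machines on large datasets. arXiv preprint, 2009.
10. G. Kalai. A subexponential randomized simplex algorithm. *STOC*, 1992.
11. N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning* 2, 1988.
12. J. Matoušek. Lower bounds for a subexponential optimization algorithm. *Random Structures & Algorithms* 5, 1994.
13. J. Matoušek, M. Sharir, E. Welzl. A subexponential bound for linear programming. *Algorithmica* 16, 1996.
14. M. Pellegrini. Randomizing combinatorial algorithms for linear programming when the dimension is moderately high. *SODA*, 2001.
15. I. Schurr, T. Szabó. Finding the sink takes some time. *Discrete Comput. Geom.* 31, 2004.
16. M. Sipser. Expanders, randomness, or time versus space. *J. Comput. Syst. Sci.* 36, 1988.
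17. M. Tancer. Non-representability of finite projective planes by convex sets. *Proc. Amer. Math. Soc.* 138, 2010.
18. I. Tsochantaridis, T. Joachims, T. Hofmann, Y. Altun. Large margin methods for structured and interdependent output variables. *JMLR* 6, 2005.
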